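# Limits to the estimation of multiple-merger rates from the weighted site frequency spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The merger rates of a Λ-coalescent can be estimated from $n$ independent samples of $m$ haplotypes by solving a linear system built from weighted site frequency spectra. This method is due to Miró Pina, Joly and Siri-Jégousse, whose error bound leaves the error of the linear step unquantified. We prove that the exact system is invertible for every non-zero Λ. We then study its sensitivity when $\nu=x^{-2}\Lambda$ is finite and has a density bounded away from zero. Let $F(k)$ be the mean external branch length in a sample of size $k+1$, continued to complex $k$, and suppose that its rightmost zero has real part $\kappa>1$. Then the error of the estimated rates is $m^{\kappa+o(1)}/\sqrt n$ for $n\ge m^{2\kappa+\varepsilon}$. In a local asymptotic sense, no estimator that pools the sites of the $n$ samples has a smaller exponent. An arbitrarily small smooth change of Λ near 0 can make $\kappa$ arbitrarily large. For some infinite $\nu$, smooth on $(0,1]$, no power of $m$ bounds the error.

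## 1 Introduction

Genealogies of populations with very uneven reproductive success are commonly modelled by Λ-coalescents [Pitman, 1999, Sagitov, 1999]. The measure $\Lambda(dx)=x^2\nu(dx)$ specifies how often mergers of each size occur. In applications it is usually chosen from a one-parameter family and fitted to the site frequency spectrum, or SFS [Birkner et al., 2013].

Miró Pina et al. [2023] proposed a non-parametric alternative. They average weighted spectra over $n$ independent SNP matrices, solve a linear system to estimate the vector $r$ of merger rates among $m$ lineages, and smooth the solution $\hat r$ with a kernel. Their Theorem 2.1 bounds the final error by three approximation terms plus $\|\hat r-r\|_1$. This last term is not estimated there. The authors observe in simulations that larger samples need not help, and suggest better numerical methods or additional constraints as possible remedies.

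The closest earlier results do not control this term either. Spence et al. [2016] showed that the expected SFS determines Λ within the Dirac and Beta families. Koskela et al. [2018] showed that a finite sample depends on only finitely many moments of Λ, and proved posterior consistency for time series data. Lee and Kennedy [2026] study minimax rates for binomial mixtures, which correspond to observing merger sizes directly. Terhorst and Song [2015] gave lower bounds for inference from the SFS, but for the population size history under Kingman's coalescent.

In this work we find the exponent that governs $\|\hat r-r\|_1$ when $\nu$ is finite with a density bounded away from zero. Such measures do not explode at 0, which is the situation considered most favourable to the method. Even so, the exponent is unbounded over smooth positive densities. A local asymptotic version of the lower bound applies to every estimator that pools sites, including constrained versions of the linear system.

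Several tools are borrowed. That zeros of a symbol control the inversion of a convolution goes back to Paley and Wiener [1934]. It is central to the finite section method [Gohberg and Feldman, 1974] and appears in decompounding [Buchmann and Grübel, 2003]. We produce zeros by Bohr's method of twisting a Dirichlet series, as used by Davenport and Heilbronn [1936] and, with Liouville signs, by Turán [1948].

### Summary of the argument

1. After taking differences, the linear system becomes a combination of binomial thinnings and a reflection (Appendix A).
2. It is stable on sufficiently smooth test vectors, while the rightmost zero of $F$ gives an almost null vector (Appendix B).
3. These facts yield upper and lower bounds on the statistical error (Appendix C).
4. Frequent small mergers of arithmetically independent sizes create zeros far to the right (Appendix D).

## 2 Results

The main symbols are collected in Table 1.

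| Symbol | Meaning |
|---|---|
| $m$, $n$ | sample size, number of independent SNP matrices |
| $r$, $\hat r$ | merger rates and their estimate |
| $M^{(j)}$, $\ell$ | weighted SFS, expected ordinary SFS |
| $A$, $\hat A$ | exact and empirical matrices of the system |
| $\mu$, $F$ | branch length measure and its Mellin transform |
| $\kappa$ | exponent defined by the zeros of $F$ |

Table 1: Notation.

### 2.1 The estimator and its competitors

Let Λ be a finite non-zero measure on $[0,1]$, and write $|\cdot|$ for total mass. The rate vector $r=(r_j)_{2\le j\le m}$ is given by
$$r_j=\binom mj\int x^{j-2}(1-x)^{m-j}\Lambda(dx).$$
Mutations follow the infinite sites model with rate 1, and ancestral states are known. A SNP matrix has one row for each haplotype and one 0/1 column for each segregating site.

For $1\le j\le m$, choose $m-j+1$ rows uniformly at random. Give a uniformly chosen one weight $j$ and the others weight 1. Let $M^{(j)}_i$, $1\le i\le m-1$, count the columns with weighted sum $i$. Thus $M^{(1)}$ is the ordinary SFS, and we set $\ell=\mathbb E M^{(1)}$. Let $A$ be the square matrix with columns $\mathbb E[M^{(1)}-M^{(j)}]$, $2\le j\le m$. Proposition 2.1 of Miró Pina et al. [2023] states that
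$$Ar=(m,0,\dots,0)^T.\tag{1}$$
Replacing expectations by averages over $n$ independent matrices gives $\hat A$. The estimator $\hat r$ solves (1) with $\hat A$ in place of $A$.

Fix a continuous probability density $\phi$ supported in $[-\tau,\tau]$, and put $K_h=h^{-1}\phi(\cdot/h)$. The smoothed rates are
$$\nu_{m,h}(x)=\sum_{j=2}^mK_h(x-j/m)\,r_j,\qquad x\in I=[m^{-1}+\tau h,1].$$
The same formula with $\hat r$ defines $\hat\nu_{m,h}$. We measure errors in $\ell^1$ for rates and in $L^1(I)$ for smoothed rates.

Let $\omega$ denote the list of random row choices made for a matrix. For $S\subset\{1,\dots,m\}$, let $X_{S,\omega}$ be the number of columns with carrier set $S$, summed over all matrices with choices $\omega$. An estimator is *pooled* if it is a function of these counts. Every function of the averaged weighted spectra is pooled, including constrained or regularized solutions of the empirical system.

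**Definition 2.1.** Fix $m$ and a linear map $\Theta$ from rate vectors to a normed space. Pooled estimators of $\Theta r$ *have error at least $b/\sqrt n$ at $\nu$* if there is a smooth function $\sigma$, supported in $(1/4,3/4)$, such that for all large $n$ and every pooled estimator $\tilde\Theta$,
$$\max_{\nu'\in\{\nu,\ \nu+\sigma/\sqrt n\}}\mathbb P_{\nu'}\Big(\|\tilde\Theta-\Theta r(\nu')\|\ge \frac b{\sqrt n}\Big)\ge\frac14 .$$

### 2.2 Branch lengths and the linear system

Let $Y_t$ be the frequency of the block containing 1 in the coalescent of $\mathbb N$. Define two measures on $[0,1)$ and a transform by
$$U(dy)=\int_0^\infty\mathbb P(Y_t\in dy)\,dt,\qquad \mu(dy)=(1-y)U(dy),\qquad F(s)=\int(1-y)^sU(dy).$$
Since $\mathbb E[1-Y_t]=e^{-|\Lambda|t}$, we have $|\mu|=1/|\Lambda|$. By Jensen's inequality, $F$ is finite and holomorphic for $\operatorname{Re}s>0$.

Given $Y_t$, the other individuals belong to the block of 1 independently with probability $Y_t$. Hence the expected number of mutations carried by $a\ge1$ given individuals, and by none of $b\ge1$ given others, is
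$$\int y^{a-1}(1-y)^{b-1}\mu(dy).\tag{2}$$
In particular, $F(k)$ is the mean length of an external branch in a sample of size $k+1$.

**Proposition 2.1.** *For every finite non-zero Λ and every $m\ge2$,*
$$|\det A|=m\prod_{i=1}^{m-1}|\gamma_i|>0,\qquad\text{where}\quad\gamma_i=\int\big[(y-1)^i-y^i\big]\mu(dy).$$

The proof is in Appendix A. Since $A$ is a linear function of $\ell$, it follows that the expected SFS determines all the rates $r_j$, with no parametric assumption.

### 2.3 The error of the estimated rates

We work under the following assumption.

**(H)** The measure $\nu$ is finite and has a density on $(0,1)$ that is bounded away from zero.

Under (H), $\mu$ is the sum of an atom of mass $p=1/\int x\,\nu(dx)$ at 0 and an absolutely continuous measure (Lemma A.2). By the Riemann–Lebesgue lemma, $F(s)\to p$ as $|s|\to\infty$ in $\operatorname{Re}s\ge1$. So $F$ has finitely many zeros there, none of them real. Set
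$$\kappa=\kappa(\nu)=\max\big(\{1\}\cup\{\operatorname{Re}s:\ \operatorname{Re}s>1,\ F(s)=0\}\big).$$

**Theorem 2.1.** *Assume (H) and let $\varepsilon>0$.*

*(i) With probability tending to 1 as $m\to\infty$, uniformly in $n\ge m^{2\kappa+2\varepsilon}$, the matrix $\hat A$ is invertible and*
$$\|\hat r-r\|_1\le m^{\kappa+\varepsilon}/\sqrt n .$$
*If $\phi$ is smooth, then also $\|\hat\nu_{m,h}-\nu_{m,h}\|_{L^1(I)}\le m^\varepsilon h^{-\kappa}/\sqrt n$ for all $h\in[1/m,1]$.*

*(ii) If $\kappa>1$, then with probability tending to 1 as $\min(m,n)\to\infty$, every solution of the empirical system satisfies*
$$\|\hat r-r\|_1\ge m^{-\varepsilon}\min\big(1,\ m^{\kappa}/\sqrt n\big).$$

*(iii) If $\kappa>1$, there is $c>0$ such that, for all large $m$, pooled estimators of $r$ have error at least $c\,m^{\kappa-\varepsilon}/\sqrt n$ at $\nu$. For $1/m\le h\le c$, pooled estimators of $\nu_{m,h}$ have error at least $c\,h^{-\kappa+\varepsilon}/\sqrt n$ at $\nu$.*

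The proof is in Appendices B and C.

Thus, when $\kappa>1$, sampling noise is amplified by $m^{\kappa+o(1)}$. Smoothing at resolution $h$ replaces $m$ by $1/h$ but keeps the exponent. The loss is specific to the data used. If the $n$ genealogies were observed, the sizes and times of their first mergers would estimate $r$ with error $O(\sqrt{m/n})$ in probability, for every finite $\nu$.

## 3 Examples

For $\operatorname{Re}s\ge1$ we have $|F(s)|\ge 2p-|\mu|$. So $\kappa=1$ whenever $\int x\,\nu(dx)<2\int x^2\nu(dx)$. This covers the density $\nu\equiv1$, for which Theorem 2.1(i) gives the bound $m^{1+\varepsilon}/\sqrt n$. This good behaviour can be destroyed by a very small change of Λ.

**Theorem 3.1.** *Let $\nu_0$ be a smooth positive function on $[0,1]$, and let $0<\eta<1/4$.*

*(i) For every $K$ there is a smooth $\beta\ge0$, with compact support in $(0,\eta)$ and $\int x^2\beta(x)dx\le\eta$, such that $\kappa(\nu_0+\beta)>K$.*

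*(ii) There are a density $\nu\ge\nu_0$ and integers $m_1<m_2<\cdots$ with the following properties. The density is smooth on $(0,1]$, equals $\nu_0$ on $[\eta,1]$, and satisfies $\int x^2(\nu-\nu_0)dx\le\eta$. At sample size $m_k$, pooled estimators of $r$ have error at least $m_k^{\,k}/\sqrt n$ at $\nu$.*

The proof is in Appendix D. By (i), every Λ with a density, including that of any Beta coalescent, is a total variation limit of measures with smooth bounded $\nu$ and $\kappa\to\infty$.

## 4 Discussion

The term $\|\hat r-r\|_1$ in the bound of Miró Pina et al. [2023] admits no estimate $C(\nu)m^K/\sqrt n$ with a universal $K$, even for smooth positive densities on $[0,1]$. If $\nu$ may be infinite, allowing $K$ to depend on $\nu$ does not help. In the sense of Definition 2.1, no other treatment of the pooled counts removes this obstruction.

The results have three limitations. First, the zeros in Theorem 3.1 come from Kronecker's theorem, so we have no useful bound on the sample size at which they become visible. Second, the bounds for general pooled estimators let $n\to\infty$ at fixed $m$ and concern $r$ and $\nu_{m,h}$. They are not minimax rates for $\nu$ itself, and they do not cover methods that use linkage within a matrix. Third, we do not determine the exponent for Beta$(2-\alpha,\alpha)$ coalescents, which do not satisfy (H).

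## Appendix A: Proof of Proposition 2.1

Throughout, $g$ denotes a function on $\{0,\dots,m\}$ with $g(0)=g(m)=0$, and $\langle g,a\rangle=\sum_i g(i)a_i$. A *test vector* is a function $\psi$ on $\{0,\dots,m\}$ that vanishes at $m-1$ and $m$. It acts on rate vectors by $\psi\cdot\delta=\sum_{j=2}^m\psi(m-j)\delta_j$.

Write $B_{k,v}$ for a Binomial$(k,v)$ variable. For a sequence $f$ on $\{0,\dots,l\}$, put
$$\Delta f(k)=f(k+1)-f(k),\qquad Rf(k)=f(l-k),\qquad T_vf(k)=\mathbb Ef(B_{k,v}).$$
Then $T_vT_{v'}=T_{vv'}$, $\Delta T_v=vT_v\Delta$ and $\Delta R=-R\Delta$. Define
$$P=\int T_{1-y}\,\mu(dy),\qquad N=\int T_y\,\mu(dy),\qquad\Phi=PR-N .$$

**Lemma A.1.** *If $\langle g,A\delta\rangle=\psi\cdot\delta$ for all $\delta$, then $\Phi\Delta g=\Delta\psi$ on $\{0,\dots,m-1\}$.*

*Proof.* Let $H(j)=\mathbb E\langle g,M^{(j)}\rangle$, so that $\psi(m-j)=H(1)-H(j)$. Fix $1\le j\le m-1$ and put $k=m-1-j$. By exchangeability, $H(j+1)-H(j)$ is the expected sum over columns $(\xi_1,\dots,\xi_m)$ of
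$$g((j+1)\xi_1+S)-g(j\xi_1+\xi_2+S),\qquad S=\xi_3+\dots+\xi_{k+2}.$$
This equals $\Delta g(j+S)$ if $(\xi_1,\xi_2)=(1,0)$, equals $-\Delta g(S)$ if $(\xi_1,\xi_2)=(0,1)$, and vanishes otherwise. By (2), the expected number of columns of either type with $S=i$ is $\int\mathbb P(B_{k,y}=i)\mu(dy)$. Since $j+S=m-1-(k-S)$, we obtain $\Delta\psi(k)=\Phi\Delta g(k)$. At $k=m-1$ both sides vanish. □

*Proof of Proposition 2.1.* We have
$$\Delta^i\Phi=\Phi_i\Delta^i,\qquad \Phi_i=\int\big[(y-1)^iT_{1-y}R-y^iT_y\big]\mu(dy),\tag{3}$$
and $\Phi_i$ multiplies constants by $\gamma_i$. So $\Phi_1$, acting on sequences on $\{0,\dots,m-2\}$, is triangular in the monomial basis, with diagonal $\gamma_1,\dots,\gamma_{m-1}$. Lemma A.1 gives $\Delta^2\psi=\Phi_1\Delta^2g$. The map $g\mapsto\Delta^2g$ has determinant $\pm m$, and $\psi\mapsto\Delta^2\psi$ has determinant $\pm1$. This proves the formula.

For odd $i$, clearly $\gamma_i<0$. For even $i\ge2$, consider a sample of size $i+2$. By (2), $\gamma_i$ is the expected time during which $\{1\}$ is a block, minus the expected time during which its complement is a block. The second event implies the first, and only the first holds before the first merger. Hence $\gamma_i>0$. □

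Every test vector $\psi$ therefore determines a unique $g_\psi$ such that $\langle g_\psi,A\delta\rangle=\psi\cdot\delta$ for all $\delta$.

**Lemma A.2.** *Let $\nu$ be a finite measure on $(0,1)$. Let $(Z_i)$ be the following Markov chain, started at 0. From $y$, draw $x$ with law $\nu/|\nu|$. Move up to $x+(1-x)y$ with probability $x+(1-x)y$, and otherwise move down to $(1-x)y$. Then $Y_t$ has the law of this chain after an independent Poisson$(|\nu|t)$ number of steps. In particular, $U(\{0\})=1/\int x\,\nu(dx)$. If $\nu$ has a density, then so does $U$ on $(0,1)$.*

*Proof.* In the Poisson construction [Pitman, 1999], events occur at rate $|\nu|$. Each draws $x$ from $\nu/|\nu|$ and merges blocks selected independently with probability $x$. We use induction on the number of events.

The first event leaves one block of frequency $x$ and singletons of total frequency $1-x$. The next $i$ events apply an independent exchangeable partition to these blocks, in which the class of the block of 1 has frequency $y$ distributed as $Z_i$. This class contains the large block with probability $x+(1-x)y$, and singletons of total frequency $(1-x)y$. This gives the transition.

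The continuous-time chain leaves 0 at rate $\int x\,\nu(dx)$ and never returns. Every move to a positive state is a non-constant affine function of $x$, which gives the last assertion. □

## Appendix B: Stability and an almost null vector

Assume (H). Constants $c,C>0$ may depend on $\nu$, on $\phi$ and on fixed exponents, but not on $m,n,h$ or $L$. We use the standard bound
$$\mathbb E(1+B_{k,v})^{-q}\le C_q\,((k+1)v)^{-q},\qquad q>0.\tag{4}$$
For integer $q$ it follows from $\mathbb E\prod_{i=1}^q(B_{k,v}+i)^{-1}\le((k+1)v)^{-q}$. Jensen's inequality gives the general case.

For an integer $i\ge0$, put $|f|_i=m^i\|\Delta^if\|_\infty$. For $t=d+\alpha$, with $d\ge0$ an integer and $0<\alpha<1$, put
$$[f]_t=m^t\max_{k\ne k'}\frac{|\Delta^df(k)-\Delta^df(k')|}{|k-k'|^\alpha},\qquad\|f\|_t=\operatorname{osc}f+\sum_{i=1}^d|f|_i+[f]_t ,$$
where $\operatorname{osc}f=\max_{k,k'}|f(k)-f(k')|$. Note that $[f]_t\le2|f|_d^{1-\alpha}|f|_{d+1}^\alpha$.

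**Proposition B.1.** *Let $t>\kappa-1$ be a non-integer. For large $m$ and all $f$ on $\{0,\dots,m-1\}$,*
$$\|f\|_t\le C\|\Phi f\|_t.$$
*Consequently, for $\lambda\ge1$ and every test vector $\psi$,*
$$|\psi|_i\le b\lambda^i\ \text{ for }1\le i\le d+2\quad\Longrightarrow\quad|g_\psi|_1\le Cb\lambda^{t+1}.\tag{5}$$

*Proof.* In Steps 1 to 4 we work modulo polynomials of degree at most $d$, so that $[\cdot]_t$ is a norm.

We also use a continuous version of the problem. Let $E$ be the completion of the polynomials $q$ on $[0,1]$, modulo degree at most $d$, for the norm $[q]_t$ given by the $\alpha$-Hölder constant of $q^{(d)}$. On $E$, set $T_vq(x)=q(vx)$ and $Rq(x)=q(1-x)$. The Bernstein map $\mathcal Bf(x)=\mathbb Ef(B_{m-1,x})$ intertwines the two versions of $T_v$ and of $R$. Monotone coupling of binomial variables and Jensen's inequality give
$$[T_vf]_t\le v^t[f]_t,\qquad[\mathcal Bf]_t\le[f]_t.$$
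The first bound also holds on $E$, and $R$ is an isometry in both settings.

*Step 1: inverting $P$.* We use the following theorem of Paley and Wiener [1934]. Suppose that a measure on $[0,\infty)$ is the sum of a non-zero atom at 0 and an integrable density, and that its Laplace transform has no zero in $\operatorname{Re}z\ge0$. Then it has a convolution inverse of the same form.

Apply this to the image of $(1-y)^t\mu(dy)$ under $x=-\log(1-y)$, whose Laplace transform is $F(1+t+z)$. The operator $P$ is the integral of the contraction semigroup $e^{tx}T_{e^{-x}}$ against this measure. Hence $P^{-1}$ exists in both settings, is bounded uniformly in $m$, and commutes with $N$. We can write
$$\Phi=PR(\mathrm{Id}-G),\qquad G=RP^{-1}N,\qquad G^2=RP^{-1}(NRN)P^{-1}.$$

*Step 2: smoothing.* The operator $T_0$ vanishes on the quotient. So $N$ can be approximated in operator norm, uniformly in $m$, by $\tilde N=\int T_y\,a(y)dy$ with $a\in C_c^\infty(0,1)$. We claim that
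$$|\tilde NR\tilde Nf|_{d+1}\le C_a[f]_t.\tag{6}$$
Put $w=\Delta^df$ and $N'=\int T_y\,y^da(y)dy$, so that $\Delta^d\tilde NR\tilde Nf=\pm N'RN'w$. Since $\partial_yT_yw(k+1)=(k+1)T_y\Delta w(k)$, integration by parts gives
$$|\Delta N'w(k)|=\frac1{k+1}\Big|\int(y^{d+1}a)'\,T_yw(k+1)\,dy\Big|\le\frac{C_a\operatorname{osc}w}{k+1}.$$
Let $l=m-d-2$. For $k\le l$, the variable $l-B_{k,y}$ stochastically dominates $B_{l,1-y}$. By (4),
$$|\Delta N'RN'w(k)|\le C_a\operatorname{osc}w\int|a(y)|\,\mathbb E\frac1{l+1-B_{k,y}}\,dy\le\frac{C_a\operatorname{osc}w}m .$$
Since $m^d\operatorname{osc}w\le[f]_t$, this proves (6).

In the continuous setting, the same integration by parts gives $|(N'w)'(x)|\le C_a\operatorname{osc}w/x$. As $a$ vanishes near 1, it follows that $\|(N'RN'w)'\|_\infty\le C_a\operatorname{osc}w$. By the Arzelà–Ascoli theorem, $\tilde NR\tilde N$ is compact on $E$. Hence $G^2$ is compact on $E$.

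*Step 3: the continuous problem.* Since $G^2$ is compact, $\mathrm{Id}-G$ is Fredholm of index zero, and so is $\Phi$. On polynomials, $\Phi$ is triangular with diagonal entries $\gamma_i$, which are non-zero for $i\ge1$. Its range in $E$ is therefore dense. The range is also closed, so $\Phi$ is onto. Having index zero, it has a bounded inverse on $E$.

*Step 4: the discrete problem.* We have $f=(\mathrm{Id}+G)RP^{-1}\Phi f+G^2f$. Fix $a$ such that, with $f_1=\tilde NR\tilde NP^{-1}f$,
$$[f]_t\le C[\Phi f]_t+\tfrac14[f]_t+C[f_1]_t .$$
Let $w=\Delta^df_1$ and $\tilde w(k)=\mathbb Ew(B_{l+1,k/(l+1)})$. The sequence $w-\tilde w$ is bounded by $\sqrt m\,\|\Delta w\|_\infty$, and its increments are bounded by $2\|\Delta w\|_\infty$. Moreover, $(m-1)\cdots(m-d)\,\tilde w(k)$ is the value of $(\mathcal Bf_1)^{(d)}$ at $k/(l+1)$. Therefore
$$[f_1]_t\le C[\mathcal Bf_1]_t+Cm^{-(1-\alpha)/2}|f_1|_{d+1}.$$
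The last term is $o(1)[f]_t$ by (6). By Step 3,
$$[\mathcal Bf_1]_t\le C[\mathcal Bf]_t\le C[\mathcal B\Phi f]_t\le C[\Phi f]_t.$$
Hence $[f]_t\le C[\Phi f]_t$ for large $m$.

*Step 5: lower order terms.* By (3) and $\gamma_i\ne0$, for $1\le i\le d$,
$$\|\Delta^if\|_\infty\le C\big(\|\Delta^i\Phi f\|_\infty+\operatorname{osc}\Delta^if\big).$$
Also $m^d\operatorname{osc}\Delta^df\le[f]_t$ and $\operatorname{osc}\Delta^{i-1}f\le m\|\Delta^if\|_\infty$. Downward induction on $i$ gives $\|f\|_t\le C\|\Phi f\|_t$.

Finally, $m\Delta g_\psi$ has sum zero, so its supremum norm is at most its oscillation. Lemma A.1 then gives $|g_\psi|_1\le C\|m\Delta\psi\|_t$, which implies (5). □

**Proposition B.2.** *Suppose that $\kappa>1$. There is $c>0$ such that, for all integers $1\le L\le cm$, some real test vector $\psi$ supported in $[L,3m/4]$ satisfies*
$$\|g_\psi\|_\infty\ge c,\qquad|g_\psi|_1\le C,\qquad\|\psi\|_\infty\le C_\varepsilon(L/m)^{\kappa-\varepsilon},\qquad\|\Delta^i\psi\|_\infty\le C_iL^{-i}$$
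*for all $0<\varepsilon<1$ and all integers $i\ge\kappa$.*

*Proof.* Choose $z$ with $F(1+z)=0$ and $a:=\operatorname{Re}z=\kappa-1$. Then $z$ is not real. We write $v=1-y$ in integrals against $\mu$, so that $\int v^z\mu(dy)=0$.

*Step 1: a sequence almost annihilated by $P$.* Put
$$w(k)=\sum_{i=0}^k\binom ki\frac{(-1)^i}{i-z}=\frac{k!\,\Gamma(-z)}{\Gamma(k+1-z)}.$$
Then $w(k)\sim\Gamma(-z)k^z$. Also $\Delta^iw(k)=(-1)^ik!\,\Gamma(i-z)/\Gamma(k+1+i-z)$, which is $O((k+1)^{a-i})$. Expanding $(1-x)^k$ shows that
$$T_vw(k)=\sum_{i=0}^k\binom ki\frac{(-v)^i}{i-z}=v^z\Big(w(k)-\int_v^1(1-x)^kx^{-z-1}dx\Big).$$
The term $v^zw(k)$ integrates to zero against $\mu$. Hence
$$\sum_{k<m}|Pw(k)|\le a^{-1}\int\min(m,1/v)\,\mu(dy).$$

Let $\chi$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$, and put $w_L(k)=\chi(k/L)w(k)$. Then $|w-w_L|\le CL^a\mathbf 1_{[0,2L]}$. Since $\sum_{k\ge0}\mathbb P(B_{k,v}\le2L)=(2L+1)/v$, we obtain
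$$\sum_{k<m}|Pw_L(k)|\le CL^a\int\min(m,L/v)\,\mu(dy)\le CF(\varepsilon)L^\kappa(m/L)^\varepsilon.\tag{7}$$

Set $u=m^{-z}w_L$ on $\{0,\dots,m-1\}$. For every $i\ge0$,
$$|\Delta^iu(k)|+|\Delta^iPu(k)|\le C_im^{-a}(k+L)^{a-i}.\tag{8}$$
For $u$, this follows from the product rule. For $Pu$, use $\Delta^iP=\int v^iT_v\Delta^i\mu(dy)$. If $i\le a$, it suffices that $B_{k,v}\le k$. If $i>a$, then $v^i\,\mathbb E(B_{k,v}+L)^{a-i}$ is at most $L^{a-i}$, and at most $C(k+1)^{a-i}$ by (4).

*Step 2: the test vector.* Let $\Psi(k)=m^{-1}\sum_{i<k}Pu(i)$, which vanishes for $k\le L$. Let $\zeta(k)$ be a fixed smooth function of $k/m$, equal to 1 on $[0,1/2]$ and to 0 on $[3/4,1]$. Put $\psi=\zeta\Psi$. The bound on $\|\psi\|_\infty$ follows from (7). By (8),
$$|\Delta^i\Psi(k)|\le C_im^{-\kappa}(k+L)^{\kappa-i}.$$
This gives the required bounds on $\Delta^i\psi$. It also gives $|(1-\zeta)\Psi|_i\le C_i$ for every $i$.

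*Step 3: comparison of $m\Delta g_\psi$ with $Ru$.* Put $f=m\Delta g_\psi$. By Lemma A.1,
$$\Phi(f-Ru)=NRu-m\Delta\big((1-\zeta)\Psi\big).$$
Let $d=\lfloor a\rfloor$ and fix $t=d+\alpha\in(a,d+1)$. We claim that $\|NRu\|_t\le C$. The terms of order at most $d$ are bounded by (8).

For the remaining term, let $l=m-d-2$ and $X=l+1-B_{k,y}$. Then $X\ge l+1-k$, and $X$ stochastically dominates $1+B_{l,v}$. Writing $X^{a-d-1}=X^{\alpha-1}X^{a-t}$ and using (4) and (8), we get
$$|\Delta^{d+1}NRu(k)|\le Cm^{-a}\int\mathbb EX^{a-d-1}\mu(dy)\le CF(1+a-t)\,m^{-t}(l+1-k)^{\alpha-1}.$$
Here $1+a-t>0$. Summing over consecutive values of $k$ gives $[NRu]_t\le C$, as claimed.

Proposition B.1 now yields $\|f-Ru\|_t\le C$. Since $u$ is bounded and $f$ has sum zero, $|g_\psi|_1=\|f\|_\infty\le C$.

*Step 4: $g_\psi$ is not small.* Suppose that $\|g_\psi\|_\infty\to0$ along a sequence with $L/m\to0$. View sequences as functions of $x=k/m$. Then $Ru$ converges uniformly to $\Gamma(-z)(1-x)^z$. By Step 3 and the Arzelà–Ascoli theorem, $f-Ru$ converges uniformly along a subsequence to a function in $C^{d,\alpha}[0,1]$.

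The limit of $f$ is zero, because $g_\psi(k)=m^{-1}\sum_{i<k}f(i)$. Hence $(1-x)^z\in C^{d,\alpha}[0,1]$. This is false, since $z$ is not real and $\operatorname{Re}z<t$. So $\|g_\psi\|_\infty$ is bounded below when $L/m$ is small. As $A$ is real, either the real or the imaginary part of $\psi$ has all the stated properties. □

## Appendix C: Proof of Theorem 2.1

Let $W_j$ be the Markov kernel on $\{0,\dots,m\}$ that sends the sum of a column to its randomly weighted sum in the definition of $M^{(j)}$. Put
$$Q=\sum_jr_j(\mathrm{Id}-W_j),\qquad V(g)^2=\sum_i\ell_i\,(Qg(i))^2,\qquad D(i)=\frac{i(m-i)}{m^2}.$$
Counting discordant pairs gives $W_jD=\big(1-\frac{j(j-1)}{m(m-1)}\big)D$, so $QD=|\Lambda|D$. The Markov semigroup $e^{-sQ}$ therefore decays exponentially on functions vanishing at 0 and $m$, and $Q$ is invertible on them. Equation (1) reads
$$\langle Qg,\ell\rangle=\langle g,Ar\rangle=mg(1).\tag{9}$$

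**Lemma C.1.** *Assume (H). If $g$ is real, $|g|_1\le C_0$ and $\|g\|_\infty\ge c_0>0$, then $V(g)\ge c$, where $c>0$ depends only on $\nu,c_0,C_0$.*

*Proof.* Changing an entry of a column from 0 to 1 raises the weighted sum by a non-negative amount of mean 1. So $|W_jg|_1\le|g|_1$. Since $\|r\|_1\le|\nu|$, we get $|Qg|_1\le C$, and hence $|Qg|\le CD$. It follows that
$$|e^{-sQ}Qg|\le\min\big(\|Qg\|_\infty,\ Ce^{-|\Lambda|s}\big).$$
Integrating over $s$ gives $\|g\|_\infty\le C\|Qg\|_\infty^{1/2}$. Together with $|Qg|_1\le C$, this shows that $|Qg(i)|\ge c$ for at least $cm$ indices $i$.

It remains to check that $\ell_i\ge c/m$. By (1), $|\nu|\ell_1\ge m$, and $|\nu|\ell_i\ge r_i\,\mathbb EM^{(i)}_i$ for $2\le i<m$. By (H), $r_i\ge c/m$. The external branch of the row of weight $i$ gives $\mathbb EM^{(i)}_i\ge1/|\nu|$. □

**Lemma C.2.** *Let $\mathcal E$ be the smallest number such that $|\langle g,(\hat A-A)\delta\rangle|\le\mathcal E|g|_1\|\delta\|_1$ for all $g,\delta$. For every $\varepsilon>0$, $\mathbb P(\mathcal E>m^\varepsilon/\sqrt n)\to0$ as $m\to\infty$, uniformly in $n$.*

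*Proof.* The variable $\langle D,M^{(j)}\rangle$ is a combination, with total weight at most 1, of the numbers of differences between pairs of rows. Each of these has the same geometric law. Hence
$$\|\langle D,M^{(j)}\rangle\|_{L^q}\le C_q\quad\text{for all }q\ge1.\tag{10}$$
Let $I_i=[i,m/2]$ for $1\le i\le m/2$, and $I_i=(m/2,i]$ for $m/2<i<m$. Every $g$ is a combination of the indicators $\mathbf 1_{I_i}$ with coefficients bounded by $|g|_1/m$. Also $\mathbf 1_{I_i}\le D/D(i)$.

Let $\mathcal E_j$ be the maximum of $|\langle g,\hat A_{\cdot j}-A_{\cdot j}\rangle|$ over $|g|_1\le1$. For $q\ge2$, the Marcinkiewicz–Zygmund inequality and (10) give
$$\|\mathcal E_j\|_{L^q}\le\frac{C_q}{m\sqrt n}\sum_{i=1}^{m-1}\frac1{D(i)}\le\frac{C_q\log m}{\sqrt n}.$$
Since $\mathcal E=\max_j\mathcal E_j$, a union bound with $q>1/\varepsilon$ concludes the proof. □

**Lemma C.3.** *Fix $m$. Suppose that $\int x^2\nu(dx)<\infty$ and that $\nu$ has a density bounded away from zero on $[1/4,3/4]$. Let $\psi\neq0$ be a real test vector with $|\psi\cdot\delta|\le b\|\Theta\delta\|$ for all $\delta$. Then pooled estimators of $\Theta r$ have error at least $V(g_\psi)/(4b\sqrt n)$ at $\nu$.*

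*Proof.* All $\ell_i$ are positive, so $V=V(g_\psi)>0$. By (9), $\ell$ is a smooth function of $r$, and its derivative $\dot\ell$ in the direction $\dot r$ satisfies $\langle Qg,\dot\ell\rangle=-\langle g,A\dot r\rangle$. Since $A$ is invertible, we may choose $\dot r$ so that $\dot\ell_i=\ell_i\,Qg_\psi(i)/(2V)$. Then
$$|\psi\cdot\dot r|=V/2,\qquad\sum_i\dot\ell_i^2/\ell_i=1/4.$$
Bernstein polynomials are linearly independent on every interval. So $\dot r=r(\sigma)$ for some smooth $\sigma$ supported in $(1/4,3/4)$. For large $n$, $\nu'=\nu+\sigma/\sqrt n$ is non-negative. The targets under $\nu$ and $\nu'$ are at distance at least $V/(2b\sqrt n)$.

The two $m$-coalescents have rates differing by $O(n^{-1/2})$ and make fewer than $m$ jumps. Couple them so that they coincide with probability $1-o(1)$. Do this independently for the $n$ matrices, and use the same row choices in both models. Given the trees and the choices, the counts $X_{S,\omega}$ are independent Poisson variables. Their means $\lambda_{S,\omega}$ and $\lambda'_{S,\omega}$ in the two models are sums of branch lengths.

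Branch lengths have bounded fourth moments, so the coupled differences have second moment $o(1)$. By exchangeability and Chebyshev's inequality, for $i=|S|$,
$$\frac{\lambda_{S,\omega}}n\to\frac{\mathbb P(\omega)\,\ell_i}{\binom mi},\qquad\frac{\lambda'_{S,\omega}-\lambda_{S,\omega}}{\sqrt n}\to\frac{\mathbb P(\omega)\,\dot\ell_i}{\binom mi}$$
in probability. The conditional Kullback–Leibler divergence thus tends in probability to $\frac12\sum_i\dot\ell_i^2/\ell_i=1/8$.

By Pinsker's inequality, convexity and bounded convergence, the two laws of the counts are at total variation distance at most $1/4+o(1)$. The open balls of radius $V/(4b\sqrt n)$ around the two targets are disjoint. Hence the two error probabilities sum to at least $1/2$ for large $n$, as in Le Cam's two-point method. □

*Proof of Theorem 2.1.* It suffices to treat small $\varepsilon$. For any solution $\hat r$, the error $\delta=\hat r-r$ satisfies $A\delta=-(\hat A-A)(r+\delta)$. Hence
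$$\psi\cdot\delta=-\langle g_\psi,(\hat A-A)(r+\delta)\rangle.\tag{11}$$

*(i)* Choose a non-integer $t$ with $\kappa<t+1<\kappa+\varepsilon/3$. We work on the event $\mathcal E\le m^{\varepsilon/3}/\sqrt n$. By (5), $|g_\psi|_1\le Cm^{t+1}\|\psi\|_\infty$. So the $\ell^1$ operator norm of $A^{-1}(\hat A-A)$ is at most $Cm^{t+1}\mathcal E=o(1)$. Thus $\hat A$ is invertible and $\|\delta\|_1\le Cm^{t+1}\mathcal E$, which gives the first claim.

For the second claim, let $|\varphi|\le1$ on $I$ and put $\psi(k)=\int_I\varphi(x)K_h(x-1+k/m)dx$. This is a test vector with $|\psi|_i\le C_ih^{-i}$, and $\psi\cdot\delta=\int_I\varphi\,(\hat\nu_{m,h}-\nu_{m,h})$. By (5) and (11), this integral is at most $Ch^{-t-1}\mathcal E$ in absolute value. Since $h\ge1/m$, the claim follows.

*(ii)* Take $\psi$ from Proposition B.2 with $L=1$, and put $g=g_\psi$. Then $\langle g,(\hat A-A)r\rangle$ is a centred average of $n$ independent copies of
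$$\xi=\sum_jr_j\langle g,M^{(1)}-M^{(j)}\rangle .$$
The conditional mean of $\xi$ given the SNP matrix is $\langle Qg,M^{(1)}\rangle$. Given the tree, the entries of $M^{(1)}$ are independent Poisson variables. So $\operatorname{Var}\xi\ge V(g)^2\ge c$ by Lemma C.1. Also $\mathbb E|\xi|^3\le C$, by (10) and $|g|\le CD$.

By the Berry–Esseen theorem, $|\langle g,(\hat A-A)r\rangle|\ge m^{-\varepsilon/3}/\sqrt n$ with probability tending to 1. Combining this with (11) and Lemma C.2, with probability tending to 1,
$$\frac{m^{-\varepsilon/3}}{\sqrt n}\le(\|\psi\|_\infty+C\mathcal E)\|\delta\|_1\le Cm^{\varepsilon/3}\big(m^{-\kappa}+n^{-1/2}\big)\|\delta\|_1 .$$
This proves (ii).

*(iii)* For $r$, apply Lemmas C.1 and C.3 to the same $\psi$, with $b=\|\psi\|_\infty\le Cm^{-\kappa+\varepsilon}$.

For $\nu_{m,h}$, let $\Theta$ be the smoothing map. Take $\psi$ from Proposition B.2 with $L=\lceil mh^{1-\varepsilon}\rceil$, and extend it by zero to $\mathbb Z$. For a sequence $f$ on $\mathbb Z$, put
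$$\Pi f(k)=\int_{\mathbb R}f(\lfloor m(1-x)\rfloor)\,K_h(x-1+k/m)\,dx .$$
This is a convolution with a probability vector supported in $[-Chm,Chm]$. Hence $\|(\mathrm{Id}-\Pi)f\|_\infty\le Chm\|\Delta f\|_\infty$. With $t$ as in (i), fix an integer $J\ge(t+2)/\varepsilon$ and set
$$f=\sum_{i=0}^{J-1}(\mathrm{Id}-\Pi)^i\psi,\qquad\psi'=(\mathrm{Id}-\Pi)^J\psi,\qquad\text{so that}\quad\Pi f=\psi-\psi'.$$

For small $h$, all these sequences are supported in $[0,4m/5]$. So $\Pi f$ is a test vector, and $x\mapsto f(\lfloor m(1-x)\rfloor)$ is supported in $I$. Therefore
$$|\Pi f\cdot\delta|\le\|f\|_\infty\|\Theta\delta\|_{L^1(I)}\le Ch^{(1-\varepsilon)(\kappa-\varepsilon)}\|\Theta\delta\|_{L^1(I)}.$$
Moreover $|\psi'|_i\le C(hm/L)^J(m/L)^i\le Ch^{\varepsilon J-i}$. By (5), $|g_{\psi'}|_1\le Ch$. Thus $g_{\Pi f}=g_\psi-g_{\psi'}$ satisfies the assumptions of Lemma C.1 for small $h$. Lemma C.3 gives an error of at least $c\,h^{-(1-\varepsilon)(\kappa-\varepsilon)}/\sqrt n$. Since $\varepsilon$ is arbitrary, (iii) follows. □

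## Appendix D: Proof of Theorem 3.1

*Proof of (i).* We may take $K\ge2$ to be an integer. We first construct an atomic $\beta$. Let $0<\epsilon<\eta$, and choose $x_1,\dots,x_J\in(\epsilon/2,\epsilon)$ algebraically independent over $\mathbb Q$. Give each of these points mass $\eta/(J\epsilon^2)$. Then
$$|\beta|=\eta/\epsilon^2,\qquad\int x^2\beta(dx)\le\eta,\qquad\int x\,\beta(dx)\ge\eta/(2\epsilon).$$
We will take $\epsilon$ small and then $J$ large. Let $U$ and $F$ correspond to $\nu_0+\beta$.

*Step 1: the atomic part of $U$.* Put $b=|\nu_0|$ and $q=|\beta|/(|\beta|+b)$. Let $Y^*$ be the block frequency, and $Z^*$ the chain of Lemma A.2, for the measure $\beta$ alone. Define
$$U^*=\int_0^\infty e^{-bt}\,\mathbb P(Y^*_t\in\cdot)\,dt=\frac1{|\beta|+b}\sum_{i\ge0}q^i\,\mathbb P(Z^*_i\in\cdot),\tag{12}$$
and $F^*(s)=\int(1-y)^sU^*(dy)$. Thus $U^*$ is the part of $U$ accumulated before the first step drawn from $\nu_0$.

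A step drawn from $\nu_0$ either goes from 0 to 0 and restarts the chain, or makes its law absolutely continuous from then on. Hence $U=c_*U^*+U_{\rm ac}$, where $1\le c_*<\infty$ and $U_{\rm ac}$ has a density.

*Step 2: choice of an exponent.* Under $\beta$, a lineage merges with at least one of $k$ others at rate at most $k\eta$. So for integers $k\ge1$,
$$\frac1{b+k\eta}\le F^*(k)\le\frac1b .$$
These bounds prevent geometric decay over a long range. Thus there is $K'$, depending only on $K,b,\eta$, such that some integer $k\in[K,K']$ satisfies
$$F^*(k+1)\ge\tfrac78F^*(k).\tag{13}$$

*Step 3: twisting.* Put $u_j=1-x_j$. For every atom $y$ of $U^*$, the number $1-y$ is a unique integer polynomial in $u_1,\dots,u_J$. Indeed, an up move multiplies $1-y$ by some $u_j$, and a down move replaces it by $1-u_jy$. This polynomial is a monomial times a polynomial with constant term 1, so its irreducible factors are non-constant. Let $\Omega(y)$ be their number, counted with multiplicity.

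Take one representative, up to sign, of each non-constant irreducible polynomial $\pi$ over $\mathbb Z$. By unique factorization and algebraic independence, the numbers $\log|\pi(u)|$ are linearly independent over $\mathbb Q$. Kronecker's theorem and a diagonal argument give $t_l\to\infty$ such that $|\pi(u)|^{\mathrm it_l}\to-1$ for every $\pi$. Apply dominated convergence to $U^*$ and the Riemann–Lebesgue lemma to $U_{\rm ac}$. We obtain
$$F(s+\mathrm it_l)\to c_*\tilde F(s),\qquad\tilde F(s)=\sum_y(-1)^{\Omega(y)}(1-y)^s\,U^*(\{y\}).\tag{14}$$
The convergence is bounded, hence locally uniform, in $\operatorname{Re}s>1$.

*Step 4: $\tilde F(k)<0$.* Suppose that step $i$ of $Z^*$ is a down move from a state $y'>0$, and that it uses a point $x_j$ not used before. Then $1-Z_i^*=1-u_jy'$, where $y'$ is a non-zero polynomial not involving $u_j$. The polynomial $1-u_jy'$ is irreducible, because it has degree one in $u_j$ and any factor free of $u_j$ divides 1. So $\Omega(Z_i^*)=1$.

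In the expansion of $F^*(k)$ given by (12), the sign can therefore be positive only in the following three cases.

- The chain is at 0. These terms contribute $U^*(\{0\})\le2\epsilon/\eta$.
- The last step is an up move. From $y$, such a move has probability at most $y+\epsilon$, and it decreases $1-y$. By (13), these terms contribute at most $\int(y+\epsilon)(1-y)^kU^*(dy)\le(\frac18+\epsilon)F^*(k)$.
- The last step repeats a point $x_j$. These terms contribute at most $C_\epsilon/J$, where $C_\epsilon=(|\beta|+b)^{-1}\sum_iiq^i$ does not depend on $J$.

It follows that
$$\tilde F(k)\le-\Big(\frac34-2\epsilon\Big)F^*(k)+\frac{4\epsilon}\eta+\frac{2C_\epsilon}J .$$
Since $F^*(k)\ge1/(b+K'\eta)$, the right side is negative if $\epsilon$ is small and then $J$ is large.

*Step 5: conclusion.* The function $\tilde F$ is real on the real axis and tends to $U^*(\{0\})>0$ at $+\infty$. So it has a real zero larger than $K$. By (14) and Hurwitz's theorem, $F$ has a zero with real part larger than $K$.

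Now replace the atoms of $\beta$ by narrow smooth bumps of the same mass inside $(\epsilon/2,\epsilon)$. The moments of $\mu$ in the variable $1-y$ are the mean external branch lengths $F(1),F(2),\dots$, and each depends continuously on finitely many rates. As the bumps shrink, $\mu$ therefore converges weakly, and $F$ converges locally uniformly in $\operatorname{Re}s>1$. By Hurwitz's theorem again, $\kappa>K$ for sufficiently narrow bumps. □

*Proof of (ii).* Let $V_m(\nu)$ be the maximum of $V(g_\psi)$ over real test vectors with $\|\psi\|_\infty\le1$. For fixed $m$, it is continuous in Λ for the total variation norm, by (9) and Proposition 2.1.

Put $\eta_1=\eta/2$. Given $\nu_{k-1}$ and $\eta_k$, apply (i) with parameter $\eta_k$ to obtain $\nu_k=\nu_{k-1}+\beta_k$ with $\kappa(\nu_k)>k+1$. By Proposition B.2 with $L=1$ and Lemma C.1, there are arbitrarily large $m$ with $V_m(\nu_k)>4m^k$. Let $m_k$ be one of them, larger than the sample sizes already chosen. Then choose $\eta_{k+1}\le\eta_k/2$ so small that this strict inequality at $m_k$ survives any addition to Λ of mass at most $2\eta_{k+1}$.

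The sum $\nu=\nu_0+\sum_k\beta_k$ is locally finite on $(0,1]$, and hence smooth there. It equals $\nu_0$ on $[\eta,1]$, and $\int x^2(\nu-\nu_0)dx\le\eta$. By construction, $V_{m_k}(\nu)>4m_k^{\,k}$ for every $k$. Lemma C.3 with $b=1$ completes the proof. □
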